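# RANDOM PROBABILITIES THAT ARE NEUTRAL IN BOTH DIRECTIONS UP TO ABSOLUTE CONTINUITY

Claude

*Autonomous unpublished manuscript*

Trivial cases aside, neutrality to the right and to the left together characterize the Dirichlet process. We ask what remains when a law neutral to the right is only required not to be singular to a law neutral to the left. For strictly increasing random distribution functions whose values and left limits have continuous distributions, this is shown to force a discrete probability whose masses satisfy $\sum_j[\log(1/p_j)]^{-2}<\infty$. The bound is best possible, even for two laws that are singular to every Dirichlet process and have arbitrarily small relative entropy with respect to each other. When the mean is also continuous, a necessary and sufficient condition for nonsingularity on bounded intervals is obtained.

*AMS* 2020 *subject classifications.* Primary 60G57, 60G30; Secondary 62E10, 62G05.

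*Key words and phrases.* Neutral to the right, neutral to the left, Dirichlet process, singularity, Hellinger distance.

**1. Introduction and summary.** Doksum (1974) extended the Dirichlet process of Ferguson (1973) as follows. Let $P$ be a random probability on the line $R$, with distribution function $F$ and law $\mathscr P$. They are *neutral to the right* if

$$1-F(t_1),\quad \frac{1-F(t_2)}{1-F(t_1)},\ \cdots,\ \frac{1-F(t_k)}{1-F(t_{k-1})}\tag{1.1}$$

are independent whenever $t_1<\cdots<t_k$. They are *neutral to the left* if the mirror image $A\mapsto P(-A)$ is neutral to the right. This means that $F(t_k)$ and the ratios $F(t_{i-1})/F(t_i)$ are independent.

Doksum conjectured that, apart from trivial cases, only the Dirichlet process has both properties. The corresponding characterization of the Dirichlet distribution was proved by James and Mosimann (1980), following Darroch and Ratcliff (1971) and Fabius (1973). Bobecka and Wesołowski (2007) replaced one of the independence assumptions by regression conditions and gave versions for processes. All these results start from exact identities.

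Here we assume only that a law $\mathscr P$ neutral to the right and a law $\mathscr Q$ neutral to the left are *not mutually singular*. In other words, someone who sees the whole of $F$ cannot always tell in which direction it was generated. This is the case, for instance, if the two laws are close in total variation.

Call a law *regular* if $F$ is a.s. strictly increasing and $F(t)$ and $F(t-)$ have continuous distributions for each $t$. Every Dirichlet process whose parameter has support $R$ is regular. Let $p_1\ge p_2\ge\cdots$ be the masses of the atoms of $P$. For regular laws we prove:

(a) If $\mathscr P$ and $\mathscr Q$ are not mutually singular, then under both laws $P$ is a.s. discrete and

$$\sum_j[\log(1/p_j)]^{-2}<\infty\tag{1.2}$$

(Theorem 3.1). A sample of size $n$ then has $o(\log^2n)$ distinct values.

(b) Any decreasing sequence satisfying (1.2) is eventually dominated by the masses of such a pair (Theorem 5.1). The two laws can be taken to be mirror images, equivalent, at arbitrarily small relative entropy, and singular to every mixture of Dirichlet processes. Thus the characterization has no stable version in total variation or in relative entropy.

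(c) Suppose $\mathscr P$ has a continuous mean. Then on each bounded interval it is nonsingular to some law neutral to the left if and only if it has no drift and, on each bounded interval, the intensity of its hazard jumps is at finite Hellinger distance from its dilations (Theorem 4.1).

A criterion for nonsingularity on the whole line is not given. Remark 4.1 shows that it would differ from (c).

Dilation conditions of the kind in (c) are known from the study of quasi-invariance. Tsilevich, Vershik and Yor (2000) treat the gamma process. Lifshits and Shmileva (2001) characterize the Poisson measures that are quasi-invariant under scalings, and show that these need not be equivalent to the gamma process. Random nonlinear transformations are considered by von Renesse, Yor and Zambotti (2008). In that work a group of transformations is given in advance. Our hypothesis mentions no transformation, and the main task is to extract one from it. Section 2 supplies the absolute continuity needed for this.

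**2. The case of three cells.** Let $\Delta=\{(x,y):0<x<y<1\}$, and put

$$u=(1-y)/(1-x),\qquad v=x/y.$$

If $(x,y)=(F(a),F(b))$, then neutrality to the right makes $x$ and $u$ independent, and neutrality to the left makes $y$ and $v$ independent.

We use the following theorem of Falconer (1982); see Mattila (2015, Chapter 5). If a finite measure with bounded support in the plane has finite $s$-energy, $1<s<2$, then its image under $(\xi_1,\xi_2)\mapsto\xi_1+\theta\xi_2$ is absolutely continuous for all $\theta$ outside a set of Hausdorff dimension at most $2-s$. Recall also that a finite measure has lower local dimension at least $s$ a.e. if and only if it vanishes on all Borel sets of dimension less than $s$.

LEMMA 2.1. *Let $\lambda$ be a probability on $\Delta$ under which $x$ has a continuous distribution. Suppose that the distributions of $(x,u)$ and of $(y,v)$ are each absolutely continuous with respect to a product of probabilities. Then $\lambda$ is absolutely continuous with respect to Lebesgue measure.*

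PROOF. Let $\lambda_x,\lambda_y,\lambda_u,\lambda_v$ be the distributions of the four variables. The two products may be taken to be $\lambda_x\times\lambda_u$ and $\lambda_y\times\lambda_v$. We have

$$y=1-u+ux,\quad v=\frac{x}{1-u+ux};\qquad x=vy,\quad u=\frac{1-y}{1-vy}.\tag{2.1}$$

For fixed $u$ the first two expressions are diffeomorphisms in $x$, and for fixed $v$ the last two are diffeomorphisms in $y$. In particular $\lambda_v$ is continuous. Hence the conditional distribution of $x$ given $y$ is continuous for almost every $y$.

We first show that the four marginals have dimension one. Put $M_1(x,\delta)=\lambda_x[x-\delta,x+\delta]$ and $M_2(y,\delta)=\lambda_y[y-\delta,y+\delta]$. Apply the differentiation theorem for measures to the affine maps in (2.1), for each fixed $u$ and for each fixed $v$. By the two product assumptions, the limits

$$A=\lim_{\delta\to0}\frac{M_2(y,u\delta)}{M_1(x,\delta)},\qquad B=\lim_{\delta\to0}\frac{M_1(x,v\delta)}{M_2(y,\delta)}$$

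exist and are finite $\lambda$-a.e. Thus $M_2(y,uv\delta)/M_2(y,\delta)\to AB$. Since $uv<1$, the equality $AB=0$ would give $M_2(y,\delta)=o(\delta)$, which holds only on a $\lambda_y$-null set. Therefore $A,B>0$ a.e.

Fix a typical $y$. The set $E$ of $x$ for which both limits are positive and finite has full conditional measure, so it is uncountable. The numbers $\chi>0$ for which $M_2(y,\chi\delta)/M_2(y,\delta)$ has a positive finite limit form a multiplicative group. This group contains $uv=x(1-y)/[y(1-x)]$ for every $x\in E$, so it is dense. The limit is a monotone homomorphism on it. By monotonicity in $\chi$, there is therefore a $d\ge0$ such that

$$\frac{M_2(y,\chi\delta)}{M_2(y,\delta)}\to\chi^d\quad(\chi>0),\qquad \frac{M_1(x,\delta)}{M_2(y,\delta)}\to k(x)\in(0,\infty)\quad(x\in E).\tag{2.2}$$

An annulus argument, as in Marstrand (1954), now gives $d\ge1$. For some $c>0$, uncountably many $x\in E$ satisfy $M_1(x,\delta)\ge cM_2(y,\delta)$ for all $\delta<c$. Among these points we can find $x$ and $x_i\ne x$ with $r_i=|x_i-x|\to0$. For $0<\eta<\frac12$ and large $i$,

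$$cM_2(y,\eta r_i)\le M_1(x_i,\eta r_i)\le M_1(x,(1+\eta)r_i)-M_1(x,(1-2\eta)r_i).$$

Division by $M_2(y,r_i)$ yields $c\eta^d\le k(x)[(1+\eta)^d-(1-2\eta)^d]$. Letting $\eta\to0$, we obtain $d\ge1$.

By (2.2), $\lambda_x$ and $\lambda_y$ have local dimension at least one a.e., so they vanish on sets of dimension less than one. By (2.1) and the product assumptions, the same is true of $\lambda_u$ and $\lambda_v$.

Now let $X,U,V$ be independent with distributions $\lambda_x,\lambda_u,\lambda_v$. Then $\lambda_y$ is absolutely continuous with respect to the law of $1-U+UX$. Hence $\lambda_x$ is absolutely continuous with respect to the law of

$$V(1-U)+X\cdot UV.\tag{2.3}$$

The law of $(V(1-U),UV)$ is a diffeomorphic image of $\lambda_u\times\lambda_v$, so it has lower local dimension two a.e. It is therefore a countable sum of measures of finite $\frac32$-energy. Falconer's theorem shows that (2.3) has an absolutely continuous law given $X=\theta$, except for $\theta$ in a set of dimension at most $\frac12$. That set is $\lambda_x$-null, and so $\lambda_x$ is absolutely continuous. By (2.1), so are $\lambda_y$ and then $\lambda_u$. The lemma follows, since the law of $(x,u)$ is absolutely continuous with respect to $\lambda_x\times\lambda_u$.

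**3. Nonsingular processes and the size of their atoms.** Let $\mathscr P$ be regular and neutral to the right. Give a jump of $F$ at $t$ the *mark*

$$x=\log\frac{1-F(t-)}{F(t)-F(t-)}\in(0,\infty),$$

so that $e^{-x}$ is the jump of the cumulative hazard. Let $N$ be the point process of the pairs $(t,x)$. Its mean measure $\nu$, regarded as a measure on $R\times R$, will be called the *intensity*.

By Theorem 3.1 of Doksum (1974), $Y=-\log(1-F)$ has independent increments. Hence

$$1-F(t)=e^{-Y_0(t)}\prod_{(s,x)\in N,\ s\le t}(1-e^{-x}),\tag{3.1}$$

where the *drift* $Y_0$ is continuous, non-decreasing and nonrandom. The process $N$ consists of a Poisson process and of independent points at the fixed discontinuities, and $\int_{t\le b}e^{-x}\,d\nu<\infty$ for each $b$. There are no fixed discontinuities if the mean $E(F(t))$ is continuous.

Let $I=(a,b]$ with $-\infty\le a<b<\infty$. If $\psi(t,x)$ is bounded and predictable, and vanishes outside some $I\times(-\infty,n]$, then

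$$E\exp\Big\{\int\psi\,dN-\int(e^\psi-1)\,d\nu\Big\}\le1.\tag{3.2}$$

This is the usual exponential supermartingale inequality. At fixed discontinuities one uses $1+z\le e^z$.

For $\sigma$-finite measures write $h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Let $\tau_s$ denote translation of the mark by $s$, which dilates the hazard jumps, and let $\nu_I$ be the restriction of $\nu$ to $I\times R$. The condition of interest is

$$h(\nu_I,\tau_s\nu_I)<\infty\qquad\text{for all }s\in R.\tag{3.3}$$

Disintegrate $\nu_I=m(dt)\nu_t(dx)$, with $m$ finite and $\int e^{-x}\nu_t(dx)=1$. Put $D_t(s)=h(\nu_t,\tau_s\nu_t)$. This function is jointly measurable, and it is even and subadditive in $s$. Also $h^2(\nu_I,\tau_s\nu_I)=\int D_t(s)^2m(dt)$. We need to recover (3.3) from translations that depend on $t$. A prime denotes differentiation in $x$.

LEMMA 3.1. *The following are equivalent.*

(a) *Condition* (3.3) *holds.*

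(b) *There are $K<\infty$ and a measurable function $\rho_t(r)$, $t\in I$, $0\le r\le1$, smooth in $r$, with $\rho_t(0)=0$ and $1/K\le\partial\rho_t/\partial r\le K$, such that $\int D_t(\rho_t(r))^2m(dt)<\infty$ for a set of $r$ of positive Lebesgue measure.*

(c) *There is a measurable $f\ge0$ on $I\times R$, locally absolutely continuous in $x$, such that*

$$|f'|\le f,\qquad\iint(f')^2\,dx\,m(dt)<\infty,\qquad h(\nu_I,\,f^2dx\,m(dt))<\infty.\tag{3.4}$$

PROOF. To get (b) from (a), take $\rho_t(r)=r$. To get (a) from (c), use the triangle inequality and $\|\tau_sf-f\|_2\le|s|\,\|f'\|_2$.

Assume (b). Choose a set $E$ of measure $|E|>0$ on which the integral is bounded, and let $A_t^2$ be the average of $D_t(\rho_t(r))^2$ over $r\in E$. Then $\int A_t^2m(dt)<\infty$. By Chebyshev's inequality, the set

$$B_t=\{s\in[0,K]:D_t(s)\le2A_t\}$$

has measure at least $|E|/2K$. Fix an integer $n>2K(K+2)/|E|$. If $|s|\le1$, the sets $B_t+js/n!$, $0\le j\le n$, lie in $[-1,K+1]$, so two of them meet. Thus $js/n!\in B_t-B_t$ for some $1\le j\le n$, and subadditivity gives $D_t(s)\le4\,n!\,A_t$. Consequently, with $C$ independent of $t$,

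$$D_t(s)\le CA_t(1+|s|),\qquad s\in R.$$

Write $\nu_t=\varphi_t^2dx+\sigma_t$ with $\varphi_t\ge0$ and $\sigma_t$ singular. By Fubini's theorem, $\sigma_t$ is singular to $\tau_s\nu_t$ for almost every $s$. For such $s$ we have $\sigma_t(R)\le D_t(s)^2$, and hence $\sigma_t(R)\le4C^2A_t^2$. Moreover $\|\tau_s\varphi_t-\varphi_t\|_2\le D_t(s)$ for all $s$.

Let $k(s)=\frac12e^{-|s|}$ and $f(t,\cdot)=k*\varphi_t$. This is finite because $\varphi_t$ vanishes on $(-\infty,0]$ and $\int e^{-x}\varphi_t^2\,dx\le1$. Since $|k'|=k$, we have $|f'|\le f$. Since $\int k=1$ and $\int k'=0$, Minkowski's inequality bounds both $\|f(t,\cdot)-\varphi_t\|_2$ and $\|f'(t,\cdot)\|_2$ by $\int k(s)D_t(s)\,ds\le2CA_t$. This proves (c).

Two laws are said to be *singular on $I$* if they give mutually singular distributions to $\{F(t):t\in I\}$. The *common part* of two measures is the largest measure below both. It is zero exactly when they are mutually singular.

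PROPOSITION 3.1. *Let $\mathscr P$ and $\mathscr Q$ be regular, and neutral to the right and to the left respectively. If they are not singular on $I$, then the drift of $\mathscr P$ is constant on $I$ and its intensity satisfies* (3.3).

PROOF. Let $\lambda\ne0$ be the common part of the two distributions of $\{F(t):t\in I\}$. Take $a'\in(a,b)$ and apply Lemma 2.1 to $(F(a'),F(b))$ under $\lambda$, normalized. It shows that $F(b)$ has an absolutely continuous distribution under $\lambda$.

With $F(-\infty)=0$, define on $I$

$$G(t)=\frac{F(t)-F(a)}{1-F(a)},\qquad V=G(b),\qquad S=G/V,\qquad W=F(a)/F(b).$$

The pair $(S,W)$ is a function of the ratios $F(t)/F(b)$, $t\le b$, so under $\mathscr Q$ it is independent of $F(b)$. Hence under $\lambda$ the conditional distribution of $F(b)$ given $(S,W)$ is absolutely continuous. For fixed $W$,

$$V=(1-W)F(b)/[1-WF(b)]$$

is a diffeomorphism in $F(b)$. It follows that under $\lambda$ the pair $(S,\log V)$ has a density with respect to the product of the distribution of $S$ and Lebesgue measure.

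Translation in $\log V$ is continuous in $L^1$, so this density overlaps all its small translates. Since $\lambda$ lies below the distribution given by $\mathscr P$, we reach a conclusion about $\mathscr P$ alone. Let $\mathscr G_r$ be the distribution of $G/(1+r)$ under $\mathscr P$. Then, for some $r_0\in(0,1)$,

$$\mathscr G_0\text{ and }\mathscr G_r\text{ are not mutually singular for }0<r<r_0.\tag{3.5}$$

Fix such an $r$ and put $c=1/(1+r)$. For a path $w$, the continuous part of $dw$ is $(1-w(t-))\,dY_0$ a.s. under $\mathscr G_0$, and it is $(c-w(t-))\,dY_0$ a.s. under $\mathscr G_r$. By (3.5), $Y_0$ is constant on $I$.

For the jumps we use the Hellinger process argument (Jacod and Shiryaev (2003, Chapter IV)), which can be given directly. Let $N^w$ be the process of marked jumps of the path $w$. If $w=G$, it is $N$ restricted to $I$. If $w=cG$, each mark at $t$ is increased by

$$\rho_t(r)=\log\Big(1+\frac{r}{1-G(t-)}\Big)=\log\frac{1-w(t-)}{c-w(t-)}.\tag{3.6}$$

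For a general path let $\rho^w_t$ be the last expression if $w(t-)<c$, and $0$ otherwise. Put $\nu^w=m(dt)\,\tau_{\rho_t^w}\nu_t(dx)$. Take densities of $\nu_t$ and $\tau_s\nu_t$ with respect to their sum, jointly measurable in $(t,s,x)$, and let $p$ and $q$ be their values at $s=\rho_t^w$. For $x\le n$ let $z_n$ be the point of $[1/n,n]$ nearest to $\sqrt{q/p}$, and for $x>n$ let $z_n=1$. Define

$$L_n=\exp\Big\{\int\log z_n\,dN^w-\int(z_n-1)\,d\nu_I\Big\},$$

$$L_n^*=\exp\Big\{-\int\log z_n\,dN^w-\int(z_n^{-1}-1)\,d\nu^w\Big\}.$$

By (3.2), $\int L_n\,d\mathscr G_0\le1$. By (3.2) with $\psi(t,x)=-\log z_n(t,x+\rho_t(r))$, where $z_n$ is computed from $w=cG$, also $\int L_n^*\,d\mathscr G_r\le1$. So $(L_nL_n^*)^{1/2}$ has integral at most one with respect to the common part of $\mathscr G_0$ and $\mathscr G_r$.

The function $z\mapsto p(1-z)+q(1-z^{-1})$ is concave, vanishes at $1$, and has supremum $(\sqrt p-\sqrt q)^2$ at $\sqrt{q/p}$. Therefore $L_nL_n^*$ increases to $\exp h^2(\nu_I,\nu^w)$. By monotone convergence, $h(\nu_I,\nu^w)$ is finite a.e. for the common part, and hence with positive $\mathscr G_r$-probability. That is,

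$$\mathscr P\Big(\int D_t(\rho_t(r))^2m(dt)<\infty\Big)>0,\qquad0<r<r_0.$$

By Fubini's theorem, there is one path $G$, with $G(b)<1$, for which the integral is finite on a set of $r$ of positive measure. For this path (3.6) gives $\frac12\le\partial\rho_t/\partial r\le1/[1-G(b)]$. Lemma 3.1 completes the proof.

THEOREM 3.1. *Let $\mathscr P$ and $\mathscr Q$ be regular, and neutral to the right and to the left respectively. If they are not mutually singular, then under each of them $P$ is a.s. discrete and satisfies* (1.2).

PROOF. Proposition 3.1 applies to $I=(-\infty,b]$ for every $b$. Thus $Y_0=0$, and $P$ is discrete a.s. under $\mathscr P$. Fix $b$ and let $f$ be as in (3.4). Hardy's inequality gives, for each $t$,

$$\int_0^\infty\frac{f^2}{(1+x)^2}\,dx\le2f(t,0)^2+8\int_0^\infty(f')^2dx.$$

Since $|f'|\le f$, we have $f(t,0)^2\le2\int_{-\infty}^0f^2dx$. This is $m$-integrable by the last condition in (3.4), because $\nu$ has no negative marks. The same condition allows us to pass from $f^2dx\,m(dt)$ to $\nu_I$, and we obtain

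$$\int(1+x)^{-2}\,d\nu_I<\infty.$$

An atom with mark $x$ has mass at most $e^{-x}$. So the part of the series (1.2) coming from $(-\infty,b]$ converges a.s. under $\mathscr P$. By reflection, the part coming from $[b,\infty)$ converges a.s. under $\mathscr Q$. The whole series thus converges a.e. for the common part, and so with positive $\mathscr P$-probability.

Convergence is not affected by multiplying all masses by a constant. Hence, for every $b$, the event (1.2) agrees $\mathscr P$-a.s. with an event determined by the increments of $Y$ after $b$. By the zero-one law it has probability one. The assertions for $\mathscr Q$ follow by reflection.

COROLLARY 3.1. *Under the conditions of Theorem* 3.1, *the number $K_n$ of distinct values in a sample of size $n$ from $P$ is a.s. $o(\log^2n)$.*

PROOF. We have $E(K_n\mid P)\le\sum_j\min(1,np_j)$. For $n\ge2$, $\min(1,np)/\log^2n\le C[1+\log(1/p)]^{-2}$, as one sees by treating $p\ge n^{-2}$ and $p<n^{-2}$ separately. Dominated convergence gives $E(K_n\mid P)=o(\log^2n)$. Finally, $K_n/E(K_n\mid P)\to1$ a.s. for a discrete $P$ with infinitely many atoms (Karlin (1967)).

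**4. The criterion on bounded intervals.** We now show that, when the mean is continuous, the conditions of Proposition 3.1 are the only local obstructions.

THEOREM 4.1. *Let $\mathscr P$ be regular and neutral to the right, with a continuous mean. The following are equivalent.*

(a) *For every bounded interval $I=(a,b]$ there is a regular law $\mathscr Q$, neutral to the left, such that $\mathscr P$ and $\mathscr Q$ are not singular on $I$.*

(b) *The drift is zero and* (3.3) *holds for every bounded $I$.*

PROOF. Proposition 3.1 shows that (a) implies (b). Assume (b), fix $I$, take $f$ as in (3.4), and put $\nu^*=f^2dx\,m(dt)$ on $I\times R$. The measure $m$ has no atoms. By (3.4), $\nu^*(x\le0)<\infty$ and $\int_{x>0}e^{-x}d\nu^*<\infty$. Let $\nu^+$ be the restriction of $\nu^*$ to $x>0$.

We compare both directions with a process that has independent increments. Let $M$ be a Poisson process with mean $\nu^*$, and put $Z(t)=\sum_{(s,x)\in M,\,s\le t}e^{-x}$. For $0<u<1$ let $\mathscr P_u$ be the distribution of the path

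$$1-(1-u)\prod_{a<s\le t}(1-e^{-x}),\qquad t\in I,\tag{4.1}$$

where the product is over a Poisson process with mean $\nu^+$. We claim that

$$\mathscr P_u\text{ is equivalent to the distribution of }u+Z\text{ restricted to }\{u+Z(b)<1\}.\tag{4.2}$$

Fix $K$ with $e^{-K}<1-u$ and define the predictable functions

$$y(t)=-\log\max\{1-u-Z(t-),\,e^{-K}\},\qquad z(t,x)=\frac{f(t,x-y(t))^2}{f(t,x)^2}.$$

For each $t$, $f(t,\cdot)$ is either positive or identically zero. In the second case put $z=1$. By (3.4), $e^{-2K}\le z\le e^{2K}$ and

$$\int(z-1)^2d\nu^*\le(1+e^K)^2K^2\iint(f')^2\,dx\,m(dt).$$

This bound is nonrandom. The stochastic exponential of $\int(z-1)\,d(M-\nu^*)$ is therefore a positive square integrable martingale, and it defines an equivalent probability. Under that probability $M$ has compensator $z\nu^*$. The points $(t,x-y(t))$ then have the nonrandom compensator $\nu^*$, so they form a Poisson process $N^*$ with this mean (Jacod and Shiryaev (2003, Theorems III.3.17 and II.4.8)).

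Put $\Lambda(t)=\sum_{(s,x)\in N^*,\,s\le t}e^{-x}$. The path $w=u+Z$ is the unique solution of the Lipschitz equation

$$dw=\max\{1-w(t-),e^{-K}\}\,d\Lambda,\qquad w(a)=u.$$

Hence $w(b)<1-e^{-K}$ if and only if all marks of $N^*$ are positive and the path (4.1) built from $N^*$ ends below $1-e^{-K}$. In that case the two paths coincide. All marks are positive with positive probability, and given this event $N^*$ is Poisson with mean $\nu^+$. This proves (4.2) on the set of paths that end below $1-e^{-K}$. Letting $K\to\infty$ gives (4.2).

Thus $\mathscr P^*=\int_0^1\mathscr P_u\,du$ is equivalent to the measure

$$\mathscr R(B)=E\int 1\{u>0,\ u+Z(b)<1,\ u+Z\in B\}\,du.$$

Define $\mathscr Q$ by $F(t)=F(b)\prod_{t<s\le b}(1-e^{-x})$ for $a\le t\le b$, again over a Poisson process with mean $\nu^+$. Independently of it, take $\{F(t):t\ge b\}$ and $\{F(t)/F(a):t\le a\}$ from a Dirichlet process whose parameter is continuous with support $R$. Then $\mathscr Q$ is neutral to the left.

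Since $\mathscr P$ is regular and has no drift, $\nu(J\times R)=\infty$ for every open interval $J$. By (3.4) the same holds for $\nu^+$ when $J\subset I$. It follows that $\mathscr Q$ is regular.

Apply (4.2) to $1-F$ with time reversed. Given $F(b)=v$, the distribution of $F$ on $I$ under $\mathscr Q$ is equivalent to that of $v-Z(b)+Z$ restricted to $\{v>Z(b)\}$. As $F(b)$ has a positive density on $(0,1)$, the substitution $u=v-Z(b)$ shows that $\mathscr Q$ on $I$ is equivalent to $\mathscr R$, and so to $\mathscr P^*$.

It remains to show that $\mathscr P$ on $I$ is not singular to $\mathscr P^*$. Both are obtained through (4.1) from an initial value and an independent Poisson process. The two Poisson laws have Hellinger affinity $\exp[-\frac12h^2(\nu_I,\nu^+)]>0$ (e.g. Takahashi (1990)). For the initial values, (3.4) on $(a-1,a]$ shows that the Lévy measure of $Y(a)$ has an infinite absolutely continuous part. Hence $F(a)$ has a density under $\mathscr P$ (Sato (1999, Theorem 27.7)). Nonsingularity is preserved by finite products and by images, and (a) follows.

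EXAMPLE 4.1. Consider the processes in Example 3.1 of Doksum (1974). Let $Y$ be a driftless subordinator with infinite Lévy measure $\ell(y)\,dy$, run with a continuous increasing bijection $\gamma:R\to(0,\infty)$ as its clock. The intensity has the form $\gamma(dt)g(x)\,dx$.

Suppose $\ell(y)=y^{-1}[\log(1/y)]^\kappa(1+O(y))$ as $y\to0$, where $\kappa\ge-1$. Then $g(x)=x^\kappa(1+O(e^{-x}))$, and (3.3) holds on bounded intervals if and only if $\kappa<1$. The exponential gamma process has $\kappa=0$.

Suppose instead that $\ell(y)\sim cy^{-1-\sigma}$ with $0<\sigma<1$. Then $g(x)\sim ce^{\sigma x}$, and the process is singular on every interval to every regular law neutral to the left.

REMARK 4.1. On the whole line, every process in Example 4.1 is singular to every regular $\mathscr Q$ that is neutral to the left. To see this, let $\gamma(t_k)=k$ and $R_k=\log[1-F(t_k)/F(t_{k+1})]$. The $R_k$ are independent under $\mathscr Q$. Under $\mathscr P$,

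$$R_k=-Y(t_k)+\log(1-e^{-\eta_k})+o(1)\quad\text{a.s.},$$

where the increments $\eta_k=Y(t_{k+1})-Y(t_k)$ are i.i.d. So for some $K$, the set of $k$ with $|R_{2k+1}-R_{2k}|\le K$ has lower density at least $\frac12$, a.s. under $\mathscr P$.

Suppose the laws are not singular. By the strong law, the averages of $\mathscr Q(|R_{2k+1}-R_{2k}|\le K)$ have lower limit at least $\frac12$. By independence, $R_{2k+1}$ can be replaced by a constant $c_k$ without decreasing these probabilities. Thus $\{k:|R_{2k}-c_k|\le K\}$ has lower density at least $\frac12$, a.s. under $\mathscr Q$. But the concentration function of the random walk $Y(t_{2k})$ tends to zero. By Fatou's lemma the same set has lower density zero, a.s. under $\mathscr P$, which is a contradiction.

**5. Processes that attain the bound.** Write $H(\mathscr P\mid\mathscr Q)$ for relative entropy. The following examples concern laws on the whole line.

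THEOREM 5.1. *Let $1>q_1\ge q_2\ge\cdots>0$ satisfy $\sum[\log(1/q_j)]^{-2}<\infty$, and let $\varepsilon>0$. There is a regular law $\mathscr P$, neutral to the right and with a continuous mean, such that $\mathscr P$ and its mirror image $\mathscr Q$ have the following properties.*

(a) $H(\mathscr P\mid\mathscr Q)=H(\mathscr Q\mid\mathscr P)\le\varepsilon$. *In particular, the two laws are equivalent.*

(b) *Almost surely, $p_j\ge q_j$ for all large $j$.*

(c) *Both laws are singular to every mixture of Dirichlet processes.*

PROOF. Let $\alpha$ be a symmetric continuous measure with support $R$ that gives mass one to each of $(-\infty,-1]$, $I=(-1,1]$ and $(1,\infty)$. The Dirichlet law $\mathscr D$ with parameter $\alpha$ is its own mirror image. It has no drift, and its intensity is (Hjort (1990))

$$\nu_0=(1-e^{-x})^{\alpha(t,\infty)-1}\,dx\,\alpha(dt),\qquad x>0.$$

For $t\in I$ the exponent lies in $[0,1]$.

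Put $n(L)=\#\{j:q_j\ge e^{-L}\}+L^{3/2}$. The hypothesis gives $\int_1^\infty n(L)L^{-3}dL<\infty$, and hence $n(L)=o(L^2)$. Let $f$ be the absolutely continuous function with

$$f(x)=1\quad(x\le x_0),\qquad f'(x)=8\,n(4x)^{1/2}x^{-3/2}\quad(x>x_0).$$

Given $\delta\in(0,1)$, we can choose $x_0>0$ so large that

$$0\le f'\le\delta,\qquad\int(f')^2dx\le\delta.\tag{5.1}$$

Let $\nu$ equal $f(x)^2\nu_0$ for $t\in I$ and $\nu_0$ elsewhere. Define $\mathscr P$ by (3.1), with no drift and with $N$ Poisson of mean $\nu$. Since $1\le f\le1+x$ for $x>0$, this law is well defined and regular, and its mean is continuous.

We begin with (b) and (c). For $x\ge2x_0$, integration of $f'$ over $[x/2,x]$ gives $f(x)^2\ge16\,n(2x)/x$. A further integration over $[2L/3,L]$ gives $\nu(I\times(0,L])\ge3\,n(4L/3)$ for large $L$. By the strong law for Poisson processes, a.s. at least $n(4L/3)$ atoms in $I$ have marks at most $L$, for all large $L$. Each has mass at least $[1-F(1)]e^{-L}$, which eventually exceeds $e^{-4L/3}$. Thus a.s.

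$$\#\{j:p_j\ge e^{-L}\}\ge n(L)\qquad\text{for all large }L.\tag{5.2}$$

Taking $L=\log(1/q_j)$ gives (b). For any Dirichlet process the left side of (5.2) is a.s. $O(L)$, because the mass remaining after $k$ steps of the construction of Sethuraman (1994) decreases exponentially in $k$. Since $n(L)\ge L^{3/2}$, this gives (c).

To prove (a), we approximate $\mathscr P$ by laws that have densities with respect to $\mathscr D$. Put $f_M(x)=f(\min(x,2M-x))$, and define $\mathscr P_M$ and its mirror image $\mathscr Q_M$ with $f_M$ in place of $f$. Write $g=f_M^2$ and $l=\log g$. Then $l\ge0$ vanishes outside $(0,2M)$, and by (5.1)

$$|l'|\le2\delta,\qquad\int(f_M')^2dx\le2\delta,\qquad g(x)\le(1+x)^2\quad(x>0).$$

The intensity has been changed only on a set of finite measure. Hence

$$\frac{d\mathscr P_M}{d\mathscr D}=\exp\Big\{\sum l(x)-c_M\Big\},\qquad\frac{d\mathscr Q_M}{d\mathscr D}=\exp\Big\{\sum l(\check x)-c_M\Big\},$$

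with the same constant $c_M$, by the symmetry of $\mathscr D$. The sums are over the jumps in $I$, and $\check x$ is the mark of a jump in the mirror image:

$$\check x=\log\frac{F(t)}{F(t)-F(t-)}=\log(1+e^{x+s}),\qquad s=s(t)=\log\frac{F(t-)}{1-F(t-)}.$$

The process $s(t)$ is predictable, so the compensation formula gives

$$H(\mathscr P_M\mid\mathscr Q_M)=E_{\mathscr P_M}\int_I\alpha(dt)\int_0^\infty[l(x)-l(\check x)]\,g(x)(1-e^{-x})^{\alpha(t,\infty)-1}dx.\tag{5.3}$$

We make three successive changes in the inner integral. Below, $C$ denotes absolute constants.

(i) Replacing $\check x$ by $x+s$ changes it by at most

$$2\delta\int_0^\infty\log(1+e^{-x-s})(1+x)^2dx\le C\delta(1+|s|)^4.$$

(ii) Dropping the factor $(1-e^{-x})^{\alpha(t,\infty)-1}$ changes it by at most $2\delta|s|\int_0^\infty e^{-x}(1+x)^2dx$.

(iii) Extending it to the whole line changes it by at most $\delta s^2$.

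What remains is $\int g\log(g/g_s)\,dx$, where $g_s(x)=g(x+s)$. Since $g-1$ has compact support, $\int(g_s-g)\,dx=0$. We use the inequality

$$A\log(A/B)-A+B\le(3+|\log(A/B)|)(\sqrt A-\sqrt B)^2,\qquad A,B>0.$$

To check it, put $A=r^2B$, use $\log r\le r-1$ when $r\le1$, and compare derivatives when $r\ge1$. It yields

$$\int g\log(g/g_s)\,dx\le(3+2|s|)\int[f_M(x+s)-f_M(x)]^2dx\le2\delta(3+2|s|)s^2.$$

Altogether, the inner integral in (5.3) is at most $C\delta(1+|s|)^4$.

For $t\in I$ we have $|s(t)|\le-\log F(-1)+Y(1)$. Under $\mathscr P_M$, $F(-1)$ has the beta distribution with parameters $(1,2)$. The $k$th cumulant of $Y(1)$ exceeds its value under $\mathscr D$ by at most

$$\int_0^\infty|\log(1-e^{-x})|^k(1+x)^2dx<\infty.$$

So the fourth moment of $s(t)$ is bounded uniformly in $t$, $M$ and $\delta$. Therefore $H(\mathscr P_M\mid\mathscr Q_M)\le C\delta$.

Finally, $f_M\le f$, with equality for $x\le M$. Thus $\mathscr P_M$ can be realized by deleting from $N$ some of the points with $t\in I$ and $x>M$. The resulting distribution functions converge uniformly to $F$ a.s., so $\mathscr P_M\to\mathscr P$ and $\mathscr Q_M\to\mathscr Q$ weakly. Relative entropy is jointly lower semicontinuous (Dupuis and Ellis (1997, Lemma 1.4.3)), and hence $H(\mathscr P\mid\mathscr Q)\le C\delta$. Reflection interchanges the two laws, so the two relative entropies are equal. Taking $\delta\le\varepsilon/C$ proves (a).

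Theorems 3.1 and 5.1 combine to give

COROLLARY 5.1. *Let $1>q_1\ge q_2\ge\cdots>0$. There exist two regular laws, neutral to the right and to the left respectively and not mutually singular, under which a.s. $p_j\ge q_j$ for all large $j$, if and only if $\sum[\log(1/q_j)]^{-2}<\infty$.*

EXAMPLE 5.1. Take $q_j=\exp[-j^{1/2}\log(j+2)]$ in Theorem 5.1. Since $E(K_n\mid P)\ge(1-e^{-1})\#\{j:p_j\ge1/n\}$, there is a $c>0$ such that a.s.

$$K_n\ge c\,(\log n/\log\log n)^2\qquad\text{for all large }n.$$

Thus the exponent two in Corollary 3.1 cannot be lowered, although $K_n=O(\log n)$ for every Dirichlet process. An infinite sample distinguishes this prior with certainty from all Dirichlet processes. Yet by Pinsker's inequality, any test of $\mathscr P$ against $\mathscr Q$, even one based on $F$ itself, has error probabilities whose sum is at least $1-(\varepsilon/2)^{1/2}$.
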